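\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,framed,xspace,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\ampc}{\textsf{AMPC}\xspace}
\newcommand{\dht}{\textsf{DHT}\xspace}
\newcommand{\shrink}{\textsc{Shrink}\xspace}
\newcommand{\contract}{\textsc{Contract}\xspace}
\newcommand{\finish}{\textsc{Finish}\xspace}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Bmax}{B_{\max}}

\title{\bf A Simpler Proof of Adaptive Massively Parallel Connectivity in Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
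\maketitle

\begin{abstract}
We revisit connected components in the Adaptive Massively Parallel Computation (\ampc) model with $O(n^\delta)$ space per machine, for any constant $\delta\in(0,1)$. For $1\le k\le\log^* n$, Latypov, \L\k{a}cki, Maus and Uitto showed that $O(m+n\log^{(k)}n)$ total space suffices for $O(k)$ rounds on forests (with high probability) and for $2^{O(k)}$ rounds on general graphs (with rounds and space bounded in expectation).

We derive both results from one short, non-recursive algorithm. It takes $O(k)$ rounds and $O(m+n\log^{(k)}n)$ total space on every simple graph and succeeds with high probability. In particular, $O(\log^* n)$ rounds suffice in linear total space. The proof relies only on parallel sorting, prefix sums and textbook tail bounds.
\end{abstract}

\section{Introduction}

In the Adaptive Massively Parallel Computation (\ampc) model~\cite{remote}, a collection of machines with $O(S)$ words of memory each works in synchronous rounds. The data of a round resides in a read-only distributed hash table (\dht). A machine may make $O(S)$ queries to this table and $O(S)$ writes to the table of the next round. Each query may depend on the answers to the earlier ones, which is what separates \ampc from the \mpc model. For instance, a machine can run a small breadth-first search (BFS) within one round.

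The \emph{total space} is $S$ times the number of machines, and it also bounds the communication of a round. For a graph with $n$ vertices and $m$ edges we take $S=n^\delta$, where $\delta\in(0,1)$ is any constant, and we call total space $O(m+n)$ \emph{optimal}.

Latypov, \L\k{a}cki, Maus and Uitto~\cite{LLMU} showed that connected components can be found in very few rounds even in optimal space. They use one algorithm for forests and another for general graphs, and each has its own analysis and builds on earlier connectivity algorithms. We ask whether a single elementary argument can do all of this work.

\subsection{Our Contributions}

We give such an argument. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, where $c$ is any constant fixed in advance. Hidden constants depend only on $\delta$ and $c$.

\begin{theorem}\label{thm:main}
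Let $\delta\in(0,1)$ be a constant and let $1\le k\le\log^* n$. There is a randomized \ampc algorithm that w.h.p.\ computes the connected components of a simple graph with $n$ vertices and $m$ edges in $O(k)$ rounds, using $O(n^\delta)$ space per machine and $O(m+n\log^{(k)}n)$ total space. When it does not succeed, it reports failure.
\end{theorem}

This contains both main theorems of~\cite{LLMU}. Their Theorem~1.1 is the case of forests, where $m<n$. Their Theorem~1.2 gives $2^{O(k)}$ expected rounds for general graphs, with the above space bound holding in expectation. Restarting our algorithm after a failure gives an always correct algorithm with $O(k)$ expected rounds and a worst-case space bound. For $k=\log^* n$ the space is optimal, and the round complexity for general graphs drops from $2^{O(\log^* n)}$ to $O(\log^* n)$.

Our main point is the proof. It needs no Euler tours, degree reduction, separate procedures for long and short cycles, analysis of ties for the highest rank, or recursion tree. It also calls no earlier connectivity algorithm as a black box.

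\subsection{Theoretical Motivation \& Related Work}

Spare total space makes connectivity easier. With total space $T$, Behnezhad et al.~\cite{remote} solve it in $O(\log\log_{T/n}n)$ \ampc rounds by adapting the \mpc algorithm of Andoni et al.~\cite{andoni}. Later work~\cite{constant} achieves $O(1)$ rounds in $O(m+n\log^2 n)$ space. It stops each local search at a vertex of better random rank, and it sparsifies the graph with the sampling lemma of Karger, Klein and Tarjan~\cite{KKT}. To our knowledge, the bounds of~\cite{LLMU} were the best known in optimal space.

We reuse several of these ideas. Searches stopped by ranks and the use of edge sampling come from~\cite{constant,LLMU}. Truncated geometric ranks and a budget that grows from $B$ to $2^B$ come from~\cite{LLMU}. Our last stage is the contraction step of~\cite{remote}. We include the short proofs of that step and of the sampling lemma.

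Other ideas have precedents outside \ampc. Climbing through geometrically sparser samples is the principle of skip lists~\cite{pugh}, and it also appears in recent \mpc algorithms for suffix arrays~\cite{strings}. Cole, Klein and Tarjan~\cite{CKT} removed a $2^{\log^* n}$ factor from a \textsf{PRAM} algorithm for minimum spanning forests by first computing only a partial solution; see also Pettie and Ramachandran~\cite{PR}. We avoid recursion in the same spirit.

\subsection{Technical Challenges}

Suppose that we have $B^2$ words of space per vertex. We want to contract the graph in $O(1)$ rounds so that we have $(2^B)^2$ words per vertex. There are three obstacles.

The first is to agree on what to contract. We give each \emph{edge} a geometric rank between $0$ and $3B$ and let it search for an edge of \emph{strictly} higher rank. A search costs $O(B)$ in expectation. The resulting pointer chains have length at most $3B$, so we can simply follow them. In~\cite{constant,LLMU}, the corresponding step for general graphs is a forest connectivity problem of its own.

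The second is that we can afford these searches only on a sparse graph. Edge sampling reduces the problem to two sparse instances, and solving both recursively causes the $2^{O(k)}$ in~\cite{LLMU}. We observe that the sample need not be solved. After shrinking it once, all but a few clusters are entire components of the sample. Few edges leave such clusters, so one more shrinking step deals with them.

The third is concentration. On a star, all searches read the same adjacency list in the same order, so a few ranks govern the cost of most searches. We use a small random sample of searches to detect the edges that many searches can reach, as is commonly done for frequent items, and we give those edges the top rank. No remaining rank then has much influence.

\section{Preliminaries}\label{sec:prelim}

Let $\log x=\max\{1,\log_2x\}$, so that no space bound drops below the input size. Let $\log^{(k)}$ be the $k$-th iterate of $\log$, and let $\log^* n$ be the least $k$ with $\log^{(k)}n=1$. The letters $n$ and $m$ always refer to the \emph{input} graph, and we assume that $n$ exceeds a sufficiently large constant. We fix
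\[
B_0=\lceil\log^{(k+1)}n\rceil+2,\quad T=m+nB_0^2,\quad
\Bmax=\Big\lfloor\frac{\delta\log n}{100}\Big\rfloor,\quad d=2^{\Bmax},\quad s=d^6,
\]
and use $\lceil T/S\rceil$ machines. Since $(\log x+3)^2=O(x)$ for $x\ge1$, we have $n\le T=O(m+n\log^{(k)}n)$. Moreover,
\[
3\le B_0\le \Bmax,\qquad d=n^{\Omega(1)},\qquad s\le n^{\delta/10},\qquad 8^B\le\sqrt s\ \text{ for all } B\le\Bmax .
\]

Sorting and prefix sums on $O(T)$ words take $O(1)$ rounds and $O(T)$ space, already in \mpc~\cite{goodrich,GSZ}. We use them without comment to count, remove duplicates and build adjacency lists.

\begin{definition}
A \emph{clustering} of a graph is a partition of its vertices into \emph{clusters}, each contained in one connected component. A cluster need not induce a connected subgraph. A vertex is \emph{active} if it is not isolated.
\end{definition}

For a clustering $\mathcal C$ of $G$, the operation $\contract(G,\mathcal C)$ merges each cluster into one vertex and discards loops and duplicate edges. By sorting, it takes $O(1)$ rounds. It neither joins nor splits components, and it increases neither the number of edges nor the number of active vertices. Each input vertex remembers the current vertex that contains it, at the cost of one lookup per contraction. Once no edge remains, this information identifies the components of the input.

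\begin{lemma}[Chernoff bounds]
Let $X$ be a sum of independent random variables in $[0,1]$. If $\ex X\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$. If $\ex X\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.
\end{lemma}

\begin{lemma}[McDiarmid's inequality~\cite{mcdiarmid}]\label{lem:mcd}
Let $X$ be a function of at most $q$ independent random variables, such that changing any one of them changes $X$ by at most $a$. Then $\Pr(X\ge\ex X+t)\le\exp(-2t^2/(qa^2))$ for all $t>0$.
\end{lemma}

The next observation lets us count queries and ignore individual machines.

\begin{observation}\label{obs:load}
Consider a set of deterministic tasks that read the current \dht. Suppose that each uses $O(s)$ queries, writes and words of memory, and that together they use $O(T)$. Then w.h.p.\ they can all be executed in $O(1)$ rounds.
\end{observation}

\begin{proof}
Send each task to an independent, uniformly random machine. The load of a machine is a sum of independent terms of size $O(s)$ and has mean $O(S)$. By the Chernoff bound it is $O(S)$, except with probability $e^{-\Omega(S/s)}$. Take a union bound over the machines.
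\end{proof}

\section{Shrinking Sparse Graphs}\label{sec:shrink}

This section provides our main subroutine. It finds some components exactly and covers the others by a small number of clusters.

\begin{lemma}[\shrink]\label{lem:shrink}
Let $3\le B\le\Bmax$ be an integer, and let $H$ be a simple graph with at most $n$ vertices and $h\le 2T/B$ edges. W.h.p., $\shrink(H,B)$ uses $O(1)$ rounds and $O(T)$ space and returns a clustering of $H$, with some clusters marked, such that
\begin{enumerate}
\item[(a)] at most $4T/8^B$ clusters are marked, and
\item[(b)] every unmarked cluster is a connected component of $H$.
\end{enumerate}
\end{lemma}

Put $L=3B$, and note that $h\le T$ and $hL\le6T$. Fix the order of each adjacency list, and compare edges by their identifiers. The \emph{list} $\sigma(e)$ of an edge $e$ starts with $e$. It continues with the other edges in the order in which a BFS from the smaller endpoint of $e$ first reads them, and it is cut off after $s$ entries.

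The lists depend only on $H$, and a list with fewer than $s$ entries consists of all edges of its component. We generate lists on demand. The first $j$ entries cost $O(j)$ queries, because the BFS reads adjacency lists one entry at a time and meets each edge at most twice. The procedure is given in Figure~\ref{fig:shrink}.

\begin{figure}[H]
\begin{framed}
\begin{description}
\item[Pins.] Sample each edge independently with probability $1/s^2$. For every sampled edge $e$, \emph{pin} all edges of $\sigma(e)$.
\item[Ranks.] Pinned edges get rank $L$. Every other edge $e$ independently draws a rank $r(e)\in\{0,\dots,L\}$ with $\Pr(r(e)\ge i)=2^{-i}$ for $0\le i\le L$. Edges of rank $L$ are \emph{leaders}.
\item[Step 1.] Every non-leader $e$ reads $\sigma(e)$ up to the first edge of strictly higher rank, which becomes its \emph{parent}. Edges without a parent are \emph{roots}. The \emph{label} of a leader is the leader itself. Any other root has read its whole list, and its label is the smallest edge on that list.
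\item[Step 2.] Every active vertex starts at its first incident edge, follows parents to a root, and adopts the label of that root. Vertices with the same label form a cluster, which is marked if the label is a leader. Isolated vertices form unmarked singleton clusters.
\end{description}
\end{framed}
\caption{$\shrink(H,B)$}\label{fig:shrink}
\end{figure}

The label of a vertex is an edge of its own component. Hence the output is a clustering for every outcome of the random choices.

\subsection{Query complexity}

Let $X_e$ be the number of entries of $\sigma(e)$, other than $e$ itself, that $e$ reads in Step~1. For leaders, $X_e=0$.

\begin{lemma}[Total search length]\label{lem:queries}
W.h.p., $X=\sum_eX_e\le7T$.
\end{lemma}

\begin{proof}
An edge that lies on more than $s^3$ lists stays unpinned with probability at most $(1-s^{-2})^{s^3}\le e^{-s}$. So w.h.p.\ every unpinned edge lies on at most $s^3$ lists. Fix a choice of pins with this property.

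Let $e$ be unpinned and let $i<L$. Then $r(e)=i$ with probability $2^{-(i+1)}$. Given this, the other edges independently have rank above $i$, each with probability at least $2^{-(i+1)}$. Thus $X_e$ is dominated by a geometric variable of mean $2^{i+1}$, and
\[
\ex X_e\le\sum_{i=0}^{L-1}2^{-(i+1)}\cdot2^{i+1}=L,\qquad\text{so}\qquad \ex X\le hL\le6T .
\]
The rank of an unpinned edge $f$ affects $X_e$ only if $f\in\sigma(e)$, and $0\le X_e\le s$. Changing this rank therefore changes $X$ by at most $s^4$. There are at most $T$ ranks, so Lemma~\ref{lem:mcd} gives
\[
\Pr(X\ge7T)\le\exp(-2T/s^8)\le\exp(-2n^{1/5}).\qedhere
\]
\end{proof}

\subsection{Measure of progress}

\begin{lemma}\label{lem:progress}
W.h.p., at most $2T/s^2$ edges are sampled, and properties (a) and (b) hold.
\end{lemma}

\begin{proof}
Both $T/s^2$ and $T/8^B$ are $n^{\Omega(1)}$. By the Chernoff bound, w.h.p.\ at most $2T/s^2$ edges are sampled and at most $2T/8^B$ unpinned edges draw rank $L$. Then at most $2T/s\le2T/8^B$ edges are pinned. So there are at most $4T/8^B$ leaders, which proves~(a).

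A list with $s$ entries contains no leader with probability at most $(1-8^{-B})^s\le e^{-\sqrt s}$. So w.h.p.\ every such list contains a leader. Isolated vertices satisfy~(b). Any other unmarked cluster got its label from a root $e$ that is not a leader. As $e$ has no parent, $\sigma(e)$ contains no leader and hence has fewer than $s$ entries. The component $K$ of $e$ therefore has fewer than $s$ edges and no leader. Every root in $K$ then reads all edges of $K$ and picks the same label, so the cluster is exactly $K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shrink}}

\begin{proof}
Lemma~\ref{lem:progress} gives (a) and (b), and shows that pinning costs $O(T/s)$ queries and writes. By Lemma~\ref{lem:queries}, Step~1 costs $O(h+X)=O(T)$. In Step~2, each of at most $2h$ vertices follows at most $L$ pointers, because ranks strictly increase along them. This costs $O(hL)=O(T)$. Every single search or pointer chain costs $O(s)$, so Observation~\ref{obs:load} applies to each of these steps.
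\end{proof}

\section{General Graphs}\label{sec:general}

We now prove Theorem~\ref{thm:main} by analyzing Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{Connected components of $G$. The subgraphs $H$ and $H'$ keep all vertices.}\label{alg:main}
\begin{algorithmic}[1]
\State $B\gets B_0$
\For{$j=0,\dots,k$}
  \State $H\gets$ the subgraph of $G$ that keeps each edge independently with probability $1/B$
  \State $G'\gets\contract(G,\shrink(H,B))$ \Comment{marked clusters become marked vertices}
  \State $H'\gets$ the subgraph of $G'$ that keeps the edges with at least one unmarked endpoint
  \State $G\gets\contract(G',\shrink(H',B))$
  \State $B\gets\min\{2^B,\Bmax\}$
\EndFor
\State $\finish(G)$ \Comment{Section~\ref{sec:finish}}
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Overview.} An \emph{iteration} of the loop starts with at most $T/B^2$ active vertices and ends with at most $T/(2^B)^2$. After $k+1$ iterations there are $d^2$ words of space per active vertex, and plain BFS completes the job. Both contractions are legitimate, since a clustering of a spanning subgraph is also a clustering of the whole graph.

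\subsection{Vertex drop per iteration}

We begin with the sampling lemma of Karger, Klein and Tarjan, with their argument, in the form that we need.

\begin{lemma}[\cite{KKT}]\label{lem:sample}
Let $3\le B\le\Bmax$, and let $G$ have at most $T$ edges and at most $T/B^2$ active vertices. Let $H$ keep each edge of $G$ independently with probability $1/B$. W.h.p., $H$ has at most $2T/B$ edges, and at most $2T/B$ edges of $G$ join different components of $H$.
\end{lemma}

\begin{proof}
The first claim is a Chernoff bound. For the second, reveal $H$ one edge of $G$ at a time. Call an edge \emph{useful} if, when its turn comes, the edges kept so far do not connect its endpoints. Every edge that joins different components of $H$ is useful. The useful edges that are kept form a forest on the active vertices, so there are at most $T/B^2$ of them.

Draw in advance a sequence of independent coins with heads probability $1/B$, and keep the $i$-th useful edge if the $i$-th coin shows heads. The other edges use separate coins. If there are more than $2T/B$ useful edges, then the first $\lceil2T/B\rceil$ coins show at most $T/B^2$ heads. The expected number of heads is at least $2T/B^2$, so this has probability at most $\exp(-T/(4B^2))$.
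\end{proof}

\begin{lemma}\label{lem:iteration}
Suppose that an iteration starts with an integer $3\le B\le\Bmax$ and at most $T/B^2$ active vertices. W.h.p., it uses $O(1)$ rounds and $O(T)$ space and leaves at most $T/4^B$ active vertices.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample}, we may apply Lemma~\ref{lem:shrink} to $H$. By property~(b), every unmarked vertex of $G'$ is a contracted component of $H$. So every edge of $H'$ comes from an edge of $G$ that joins different components of $H$. Hence $H'$ has at most $2T/B$ edges, and Lemma~\ref{lem:shrink} applies to $H'$ too. This gives the round and space bounds.

Consider a cluster of the second call that is unmarked and contains no marked vertex of $G'$. It is a component of $H'$, and $H'$ contains all edges of $G'$ that touch it. So it is a component of $G'$, and contracting it produces an isolated vertex. By property~(a) for the two calls, the number of other clusters is at most $8T/8^B$. This is at most $T/4^B$ because $B\ge3$.
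\end{proof}

\subsection{Finishing with polynomial space per vertex}\label{sec:finish}

The procedure \finish follows~\cite{remote}. It repeats the following step $R=\lceil2(c+2)\log n/\log d\rceil=O(1)$ times.

\begin{quote}
Each active vertex independently becomes a \emph{center} with probability $1/\sqrt d$. Each active vertex then runs a BFS until it has found $d$ vertices, counting itself, or has exhausted its component. Its label is the first center found or, if there is none, the smallest vertex found. Vertices with equal labels are contracted.
\end{quote}

The label of a vertex lies in its own component, so this step always contracts a clustering.

\begin{lemma}\label{lem:finish}
If $G$ has at most $T/d^2$ active vertices, then with probability at least $1-2n^{-c-1}$, $\finish(G)$ uses $O(1)$ rounds and $O(T)$ space and leaves no edge.
\end{lemma}

\begin{proof}
A BFS reads only edges between the at most $d$ vertices it finds. The graph is simple, so this costs $O(d^2)$ per active vertex and $O(T)$ in total, and Observation~\ref{obs:load} applies.

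Call a step \emph{good} if every BFS that finds $d$ vertices finds a center. A step fails to be good with probability at most $n(1-1/\sqrt d)^d\le ne^{-\sqrt d}$. In a good step, a vertex that finds no center lies in a component with fewer than $d$ vertices and no center. This whole component gets one label and becomes an isolated vertex. So a good step leaves at most as many active vertices as there were centers.

Let $Z_i$ be the number of active vertices after $i$ steps if all of them were good, and let $Z_i=0$ otherwise. Then $\ex Z_i\le\ex Z_{i-1}/\sqrt d$, and so
\[
\Pr(Z_R\ge1)\le\ex Z_R\le nd^{-R/2}\le n^{-c-1}.
\]
Steps that are not good and overloaded machines add only $\exp(-n^{\Omega(1)})$ to the failure probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $B_j$ be the value of $B$ at the start of iteration $j$. It is an integer between $3$ and $\Bmax$. We claim that w.h.p.\ iteration $j$ starts with at most $T/B_j^2$ active vertices. For $j=0$ this holds because $T\ge nB_0^2$. The induction step is Lemma~\ref{lem:iteration}, since $T/4^{B_j}\le T/B_{j+1}^2$.

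As $2^{\log x}\ge x$, induction also gives $B_j\ge\min\{\log^{(k+1-j)}n,\Bmax\}$, and hence $B_k=\Bmax$. The last iteration thus leaves at most $T/4^{\Bmax}=T/d^2$ active vertices. By Lemma~\ref{lem:finish}, \finish then removes all edges, and every input vertex knows its component.

The $k+1$ iterations and \finish each take $O(1)$ rounds and $O(T)=O(m+n\log^{(k)}n)$ total space. Each iteration fails with probability $\exp(-n^{\Omega(1)})$, so the overall failure probability is at most $n^{-c}$.

Finally, we stop and report failure if a machine is about to exceed its $O(S)$ budget or if an edge remains at the end. The round and space bounds then hold in every run. Since we only ever contract clusterings, every run that does not report failure is correct.
\end{proof}

\end{document}
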